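# REVERSALS OF ARROWS IN ESSENTIAL GRAPHS AND THE PRICE OF FORBIDDING FLAGS

Claude

*Autonomous unpublished manuscript*

The essential graph of a Bayesian network is the largest equivalent chain graph without flags. This paper determines how much it can change during a search which starts from the empty graph over $n$ nodes and inserts $m$ edges one at a time. The maximum total number of reversals of arrows is $m^2/4-\Theta(m(1+m/n)^2)$. Every representation by equivalent chain graphs without flags undergoes these reversals. Thus, for $m\ge n$, no method which stores such a graph explicitly beats linear-time recomputation by more than a constant factor on the worst search. A single edge is reversed at most $\lfloor(\binom n2-3)/2\rfloor$ times; this is attained for odd $n\geq 3$ and attained to within one for even $n\ge 4$. In contrast, the largest chain graph, in which flags are allowed, undergoes at most $2d^2m$ reversals if in-degrees are at most $d$. Every search of this kind is the large-sample path of greedy equivalence search for some Gaussian distribution.

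*Keywords*: Essential graph; largest chain graph; flag; reversal; greedy equivalence search.

## 1. Introduction

The motivation comes from learning Bayesian networks by local search. A procedure such as greedy equivalence search [4] moves between equivalence classes and has to update a representative of the current class after each move.

With this use in mind, Studený [12] showed that the usual representative, the *essential graph*, is the largest equivalent chain graph without flags, and that it can be reached from any other such graph by legal merging of components. Roverato [8] obtained this independently. The algorithm in [12] goes through the whole graph. So does the linear-time method of Schauer and Wienöbst [9] for performing a move.

Since a move inserts just one edge, one might hope for something better. Perhaps expensive moves are rare. Perhaps one can save work by merging only some components, that is, by keeping another of the graphs without flags which [12] makes available. This paper shows that both hopes fail in the worst case, even for in-degree two: almost all edges can be forced to change direction after every second insertion. The extremal number of reversals is determined up to a constant factor in the error term. For bounded degree the cause is precisely the ban on flags, because the largest chain graph then needs only a bounded number of changes per insertion on average.

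The closest earlier result that I know of is the causal flipping theorem of Kelly and Mayo-Wilson [6]. They reverse one edge repeatedly and spend a new node on each reversal, which gives a number of reversals linear in $n$. The true maximum, about $n^2/4$, is found here exactly for odd $n$ and to within one for even $n$.

## 2. Basic concepts

### 2.1. *Graphical concepts*

The terminology follows [12]. Graphs have a set $N$ of $n$ nodes, and an edge $[u,v]$ has one of three *types*: the arrow $u\to v$, the arrow $v\to u$, or the line $u - v$. A *chain graph* is a graph without semi-directed cycles. An *acyclic directed graph* (ADG) is a chain graph without lines. The set of parents of $v$ in $D$ is denoted by $pa_D(v)$, and its size is the *in-degree* of $v$. Here a set of nodes is called *complete* if its elements are pairwise adjacent, whatever the types of the edges.

An *immorality* is an induced subgraph $u\to w\leftarrow v$, and a *flag* is an induced subgraph $u\to w - v$. A *complex* is an induced subgraph $u\to w_1-\dots-w_k\leftarrow v$, $k\ge1$. Chain graphs are *equivalent* if they have the same underlying graph and complexes [5]. For ADGs this means the same underlying graph and immoralities [13].

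### 2.2. *Representatives of a class*

By a *class* is meant an equivalence class $\mathcal G$ of ADGs. An arrow is *essential* if it occurs in all members of $\mathcal G$. The *essential graph* [1] has the essential arrows as its arrows and the remaining edges as lines. Arrows in immoralities are essential, and the following standard rules [7] hold in any ADG.

- **(R1)** If $u\to v$ is essential, $v\to w$, and $u,w$ are non-adjacent, then $v\to w$ is essential.
- **(R2)** If $u\to v$ and $v\to w$ are essential and $u,w$ are adjacent, then $u\to w$ is essential.
- **(R3)** If $x\to w\leftarrow y$ is an immorality, $v$ is adjacent to $x,y,w$, and there is no immorality $x\to v\leftarrow y$, then $v\to w$ is essential.

Two further published results will be used. The first is a consequence of Corollary 4 in [12].

**Lemma 1.** *An essential arrow of $\mathcal G$ is an arrow of every chain graph without flags which is equivalent to the members of $\mathcal G$.*

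The second concerns the *largest chain graph* (LCG) of $\mathcal G$, the equivalent chain graph with the most lines [5]. It may have flags. Call an arrow $u\to v$ of an ADG *protected* if some directed path from $u$ to $v$, possibly the arrow itself, contains an arrow of an immorality. The characterization by Volf and Studený [14] says the following for ADGs.

**Lemma 2.** *For any $D\in\mathcal G$, the arrows of the LCG of $\mathcal G$ are exactly the protected arrows of $D$.*

### 2.3. *Runs and reversals*

**Definition 1.** A *run* of length $m$ is a sequence of classes $\mathcal G_0,\dots,\mathcal G_m$ such that $\mathcal G_0$ has no edges and, for each $t\ge1$, some $D'_t\in\mathcal G_t$ arises from some $D_t\in\mathcal G_{t-1}$ by inserting one arrow $x_t\to y_t$. The run has *in-degree at most $d$* if all members of its classes do.

These are the moves of the forward phase of greedy equivalence search. By Chickering's proof of Meek's conjecture [4], every strictly increasing sequence of Bayesian network models is a subsequence of a run. The maximum in-degree is the same for all members of a class, since they are linked by reversals of covered arrows [3], and such a reversal only exchanges two in-degrees.

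**Definition 2.** Let $H_0,\dots,H_m$ be chain graphs such that $H_t$ is equivalent to the members of $\mathcal G_t$. A *change* is a pair $(e,t)$ such that the edge $e$ occurs in $H_{t-1}$ and $H_t$ with different types. List the successive types of an edge and strike out the lines. Each pair of consecutive opposite arrows in the remaining list is a *reversal*. Unless stated otherwise, $H_t$ is the essential graph of $\mathcal G_t$.

By Lemma 1, if a run has $R$ reversals, then every sequence of representatives without flags has at least $R$ reversals, and hence at least $R$ changes. This holds even if the representatives are chosen with knowledge of the whole run.

**Example 1.** Insert $a\to b$ and $c\to b$. Now $a\to b$ is essential. Insert $c\to a$ and pass to the equivalent ADG with the ordering $b,c,a$. Insert $e\to c$ for a fourth node $e$. The immorality $e\to c\leftarrow b$ makes $c\to a$ essential by (R1) and $b\to a$ essential by (R2). Thus $[a,b]$ has been reversed.

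**Lemma 3.** *Consider the essential graphs of $\mathcal G_{t-1}$ and $\mathcal G_t$ in a run.*

(i) *They do not contain opposite arrows. Hence every reversal involves two changes and passes through a line.*

(ii) *An edge between two nodes of $pa_{D_t}(y_t)$ has the same type in both.*

**Proof.** The arrows of both graphs occur in $D'_t$, which gives (i).

For (ii), let $A$ be a set closed under parents in an ADG $D$. If the induced subgraph $D_A$ is replaced by an equivalent ADG, then acyclicity, the underlying graph and the immoralities of $D$ are preserved. Conversely, equivalent ADGs induce equivalent ADGs on $A$. Therefore $D_A$ determines the types of the edges within $A$ in the essential graph. Now let $A$ consist of the nodes other than $y_t$ and its descendants. This set contains $pa_{D_t}(y_t)$, is closed under parents in both $D_t$ and $D_t'$, and induces the same subgraph in both. □

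## 3. Double insertions

A class without immoralities will be called *moral*. It consists of those acyclic orientations of its underlying graph in which all parent sets are complete. The constructions below leave a moral class by one insertion and enter another by the next.

**Lemma 4.** *Let $D$ belong to a moral class and let $x,y,z$ be distinct nodes such that $x$ has no children,*
$$pa_D(x)=pa_D(z)=S\quad\text{and}\quad pa_D(y)=S\cup\{z\}.$$
*Insert $x\to y$ and then $x\to z$. The resulting class is moral. In the intermediate class all arrows into and out of $y$ are essential, and so is every arrow from a parent of $y$ to a child of $y$.*

**Proof.** Neither $y$ nor $z$ is an ancestor of $x$, as all parents of $x$ are parents of both. So the insertions create no cycle. The set $S$ is complete. Hence the only immorality after the first insertion is $x\to y\leftarrow z$, and there is none after the second. In the intermediate class, the arrows from $S$ to $y$ are essential by (R3). No child of $y$ is adjacent to $x$, so the arrows out of $y$ are essential by (R1). The last claim follows from (R2). □

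This operation will be called a *double insertion*.

## 4. Reversals of one edge

**Theorem 1.** *For $n\ge3$ let $F(n)$ be the maximum number of reversals of one edge in a run over $n$ nodes, and put $M=\binom n2$. Then*
$$F(n)=\left\lfloor\frac{M-3}{2}\right\rfloor\quad\text{for odd } n,$$
$$\left\lfloor\frac{M-3}{2}\right\rfloor-1\le F(n)\le\left\lfloor\frac{M-3}{2}\right\rfloor\quad\text{for even } n.$$

**Proof.** I. *The upper bound.*

A class with at most one edge has no essential arrow, and neither has the class of complete ADGs. So arrows occur only at times $2\le t\le M-1$. By Lemma 3(i), opposite arrows are at least two insertions apart.

II. *Four operations.*

Fix nodes $a,b$. Between operations, the class will be moral and its underlying graph will consist of a complete *core* $K\supseteq\{a,b\}$ and pairwise non-adjacent *outer* nodes. For an outer node $x$, let $ad(x)\subseteq K$ be the set of nodes adjacent to it, and put $\delta(x)=|K\setminus ad(x)|$. As soon as $\delta(x)=0$, the node $x$ *joins* the core. This raises $\delta$ by one for all other outer nodes.

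**Operation $A(x)$** requires $b\notin ad(x)$ and $\delta(x)\ge2$. Choose distinct $y,z\in K\setminus ad(x)$ as follows. Take $z=a$ if $a\notin ad(x)$. Take $y=b$ if $\delta(x)=2$, and avoid $b$ otherwise. Orient the graph by the ordering
$$ad(x),\ x,\ z,\ y,\ \text{the rest of }K,\ \text{the other outer nodes},$$
and perform the double insertion. The node $a$ is a parent of $y$, and $b$ is either $y$ or a child of $y$. By Lemma 4, $a\to b$ is essential in the intermediate class. The operation lowers $\delta(x)$ by two and keeps $b\notin ad(x)$ unless $x$ joins.

**Operation $B(x)$** is the *mirror image* of $A(x)$, that is, the roles of $a$ and $b$ are exchanged. It makes $b\to a$ essential in the intermediate class.

**Operation $C(u,x)$** requires outer nodes with $ad(u)=K\setminus\{b\}$ and $ad(x)=\emptyset$, and a node $c\in K\setminus\{a,b\}$. Orient the graph by the ordering
$$x,\ c,\ u,\ K\setminus\{b,c\},\ b,\ \text{the other outer nodes}.$$
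All parent sets are complete. Make four insertions.

1. Insert $x\to u$. This creates the immorality $x\to u\leftarrow c$. By (R1), first $u\to a$ and then $a\to b$ are essential.
2. Insert $u\to b$. Now $K\cup\{u\}$ is complete and $x\to u\leftarrow c$ is the only immorality. Moving $b$ to the place just after $u$ in the ordering gives an equivalent ADG.
3. In that ADG insert $x\to b$. This creates the immorality $x\to b\leftarrow c$, and $b\to a$ is essential by (R1).
4. Insert $x\to c$. Both immoralities disappear and no new one arises.

In the end $u$ has joined and $ad(x)=\{b,c,u\}$. The purpose of this operation is to give two nodes an odd number of edges, which $A$ and $B$ cannot do.

**A plain insertion** lets a node $x$ with $\delta(x)=1$ join: order the core first and insert the missing arrow into $x$. The first insertion of the run, which creates the core $\{a,b\}$, is also counted as plain.

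Call a class *marked* if an essential arrow between $a$ and $b$ has been exhibited in it above. If a run built from these operations ends in the complete graph and has $j$ plain insertions, then it has $(M-j)/2$ marked classes. If their directions alternate, the number of reversals is at least
$$\frac{M-j}{2}-1. \tag{1}$$

III. *The construction for odd $n$.*

Insert $[a,b]$ and apply $A$ to a third node, which joins. Suppose now that $|K|=2h+1$, $h\ge1$, and all outer nodes are isolated. If there are at least four outer nodes $p,q,r,s$, perform the following block. Powers denote repetition.

| Operations | State afterwards |
|---|---|
| $(A(p)\,B(q))^h$ | $\delta(p)=\delta(q)=1$ |
| $C(p,r)$ | $p$ has joined; $\delta(q)=2$, $\delta(r)=2h-1$, $\delta(s)=2h+2$ |
| $A(s)\,B(q)$ | $q$ has joined; $\delta(r)=2h$, $\delta(s)=2h+1$ |
| $(A(s)\,B(r))^h$ | $r$ has joined; $\delta(s)=2$ |
| $A(s)$ | $s$ has joined |

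The directions alternate within the block. Repeat it, each time using the block or its mirror image so that the alternation continues.

Eventually zero or two outer nodes remain. In the latter case, finish with $(A(p)\,B(q))^h$, a plain insertion for $q$, and $A(p)$, again mirrored if necessary. Thus $j\in\{1,2\}$, and (1) equals $\lfloor (M-3)/2\rfloor$.

IV. *The construction for even $n$.*

Form a core of size three as above. Apply $B$ to a fourth node and let it join by a plain insertion. This settles $n=4$. If $n\ge6$, apply $A$ to a further node $r$.

Up to a mirror image, the following invariant will hold: $|K|=2h$ with $h\ge2$, the last marked direction is $a\to b$, one outer node $r$ has undergone just one operation $A$, and the other outer nodes are isolated. If there are at least six outer nodes, perform this block.

| Operations | State afterwards |
|---|---|
| $(B(p)\,A(q))^h$ | $p$ has joined; $\delta(q)=1$, $\delta(r)=2h-1$ |
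| $B(w)\,C(q,s)$ | $q$ has joined; $\delta(r)=2h$, $\delta(s)=2h-1$ |
| $(A(r)\,B(s))^h$ | $r$ and then $s$ have joined |

The directions alternate, and the mirrored invariant holds with $w$ in place of $r$. Repeat until two or four outer nodes remain.

If two remain, finish with $(B(p)\,A(r))^{h-1}$, after which $r$ has joined and $\delta(p)=3$, followed by $B(p)$ and a plain insertion. Then $j=3$ and (1) equals $(M-5)/2$. If four remain, use the block without $B(w)$. Then $j=2$ and the alternation fails once, which gives $(M-6)/2$ reversals. In both cases the number is $\lfloor (M-3)/2\rfloor-1$. □

**Remark 1.** Kelly and Mayo-Wilson [6] obtain a reversal by completing the graph on the nodes used so far and attaching a new node through an immorality. Lemma 4 refines this idea so that the completing insertions produce reversals too.

They count all retractions of the answer to the question whether $[a,b]$ is absent or which type it has. In the runs above, $[a,b]$ is a line between operations, since the core can be ordered freely. It is also a line in the middle of $C$, by Lemma 3(i). So this answer changes at all but at most two of the $\binom n2$ insertions. For comparison, $\binom n2$ is the mind change complexity of identifying the entire class from dependence statements [10].

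## 5. The total number of reversals

**Theorem 2.** *Let $d\ge2$ be even and $6d^2\le m\le d(n-d-1)$. There is a run of length $m$ over $n$ nodes, with in-degree at most $d$ and degree at most $2d$, which has at least $(m-6d^2)^2/4$ reversals.*

**Proof.** I. *The construction.*

The *band* on an interval $\{l,\dots,r\}$ of integers is the graph in which distinct $i,j$ are adjacent iff $|i-j|\le d$. First build the complete graph on $d$ nodes, which is a band.

A *stage* extends the band to $\{l-1,\dots,r+1\}$. For $i=0,\dots,d/2-1$ it performs a left double insertion followed by a right one. The left one uses
$$x=l-1,\qquad S=\{l,\dots,l+2i-1\},\qquad z=l+2i,\qquad y=l+2i+1 .$$
Its ADG has the edges of the band directed from smaller to larger numbers, and the unfinished nodes $l-1$ and $r+1$ have no children. Every parent set lies within $d$ consecutive nodes of the band and is therefore complete. So Lemma 4 applies. The right double insertion is symmetric, with $x=r+1$.

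The bounds on in-degree and degree hold throughout. There is room for $\lfloor (n-d)/2\rfloor$ stages of $2d$ insertions each, hence for at least $d(n-d-1)$ insertions. Stop the run at length $m$.

II. *In the intermediate class of a left double insertion, every arrow within $\{l+2d,\dots,r\}$ is essential.*

Only nodes of the band are considered in this step. By Lemma 4, $y\to u$ is essential for $y<u\le y+d$. For these $u$ the nodes $y$ and $u+d$ are non-adjacent, so $u\to u+d$ is essential by (R1). Moreover, whenever $u-d\to u$ is essential, (R1) shows that $u\to v$ is essential for all $u<v\le u+d$. By induction, $u\to u+d$ is essential for every $u\ge y$. Consequently every arrow with tail at least $y+d$ is essential, and $y+d<l+2d$.

III. *The count.*

Let $t$ and $t+2$ be the times of consecutive intermediate classes, and let $\{l,\dots,r\}$ be the band at time $t$. By Step II and its right-hand version, every edge within $\{l+2d,\dots,r-2d\}$ is reversed between these times. Of the $t$ edges present, at most $2d(2d+1)\le5d^2$ are not of this form.

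The first intermediate class occurs before time $5d^2$, and the last usable value of $t$ is at least $m-3$. Put $X=m-3-5d^2\ge m-6d^2$. The number of reversals is at least the sum of the positive terms among $X,X-2,X-4,\dots$, which is at least $X^2/4$. □

Lemma 3(i) gives the upper bound $m(m-1)/4$. The construction falls short of it by about $d^2$ per insertion, up to a constant factor. The next aim is to show that a loss of this order is unavoidable.

**Definition 3.** Fix a run and denote by $\tau(e)$ the time at which an edge $e$ is inserted. Edges $e,f$ with $\tau(e)<\tau(f)$ form a *quiet pair* if the insertion of $f$ does not change the type of $e$. A set of four nodes is *quiet* if it is the union of two disjoint edges which form a quiet pair.

**Lemma 5.** *Let $Q$ be a set of six nodes which is complete at the end of a run. Then every $v\in Q$ belongs to a quiet subset of $Q$.*

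**Proof.** Consider a triangle $\{x,y,w\}$ whose last edge is $[x,y]$. Consider also the period in which the other two edges are present and $[x,y]$ is not. Since $D_t$ is a subgraph of $D_t'$, the immorality $x\to w\leftarrow y$ occurs either throughout this period or not at all. In the first case call $w$ a *collider* for $[x,y]$.

I. *Let $\{x,y,w,w'\}$ be complete with last edge $[x,y]$. If both or neither of $w,w'$ are colliders for $[x,y]$, then this set is quiet.*

Suppose neither is a collider, and let the edge be inserted as $x\to y$ at time $t$. If $y\to w$ in $D_t$, then the acyclicity of $D_t'$ forces $x\to w$, so that $w$ is a collider. Hence $w$, and likewise $w'$, is a parent of $y$ in $D_t$. By Lemma 3(ii), $[w,w']$ and $[x,y]$ form a quiet pair.

Suppose both are colliders. By symmetry, assume that $[x,w']$ is the last of the four edges between $\{x,y\}$ and $\{w,w'\}$. The immorality $x\to w\leftarrow y$ is present just before and just after its insertion. So $[y,w]$ and $[x,w']$ form a quiet pair.

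II. *If the last edge of a complete set of five nodes contains $v$, then $v$ lies in a quiet subset of that set.*

Among the three nodes outside that edge, two are colliders for it or two are not. Apply Step I.

III. *The general case.*

Let $[x,y]$ be the last edge within $Q$ and $f$ the last but one. If $v\in\{x,y\}$, use Step II. If $v\in f$, remove from $Q$ a node of $\{x,y\}\setminus f$ and use Step II. So assume that $v$ lies on neither edge.

If $v$ is a collider for $[x,y]$, then $x\to v\leftarrow y$ is an immorality at times $\tau(f)-1$ and $\tau(f)$. One of its two edges is disjoint from $f$ and forms a quiet pair with $f$.

Suppose $v$ is not a collider. By Step I one may assume that all three nodes of $Q\setminus\{x,y,v\}$ are colliders. One of them, say $w$, is not in $f$. Each of the five edges within $\{x,y,v,w\}$ other than $[x,y]$ contains $v$ or $w$, and so precedes $f$. By (R3), $v\to w$ is essential at times $\tau(f)-1$ and $\tau(f)$. Thus $[v,w]$ and $f$ are disjoint and form a quiet pair. □

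**Theorem 3.** *For $1\le m\le\binom n2$ let $R(n,m)$ be the maximum number of reversals in a run of length $m$ over $n$ nodes. Then*
$$10^{-6}\,m\Big(1+\frac mn\Big)^2\ \le\ \frac{m^2}{4}-R(n,m)\ \le\ 12\,m\Big(1+\frac mn\Big)^2 .$$

**Proof.** I. *The right-hand inequality.*

Let $d$ be the least even integer with $d\ge 2m/n$, so that $2\le d\le2(1+m/n)$. It suffices to show $R(n,m)\ge m^2/4-3md^2$. This is trivial if $m<6d^2$. Otherwise $12d^2\le 2m\le n^2$, and so $d+1\le 3d/2\le n/2$. Hence $m\le dn/2\le d(n-d-1)$ and Theorem 2 applies.

II. *Reductions for the left-hand inequality.*

Consider a run with $R$ reversals and $q$ quiet pairs. It has exactly $\binom m2-q$ changes. By Lemma 3(i),
$$\frac{m^2}{4}-R\ \ge\ \frac m4+\frac q2. \tag{2}$$
This proves the claim if $m<64n$. So assume $m\ge64n$. It is then enough to show $m^2/4-R\ge 2\cdot10^{-6}\,m^3/n^2$.

Let $L$ be the largest number of lines in an essential graph of the run. Every reversal passes through a line, so $R\le mL$. If $L\le m/8$, then $m^2/4-R\ge m^2/8\ge m^3/(4n^2)$. Hence assume $L>m/8$.

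III. *Many lines give many quiet pairs.*

Take a class of the run with $L$ lines and a member $D$ of it. Let $K_v$ be the set of parents of $v$ in $D$ which are joined to $v$ by a line in the essential graph. Put $k_v=|K_v|$, so that $\sum_v k_v=L$. The set $K_v$ is complete, because arrows of immoralities are essential.

Let $k_v\ge5$. By Lemma 5, every five-element subset of $K_v$ contains a triple which forms a quiet set together with $v$. The number of such triples is therefore at least
$$\binom{k_v}{5}\Big/\binom{k_v-3}{2}=\frac1{10}\binom{k_v}{3}\ge\frac{(k_v-4)^3}{60}.$$
Quiet sets obtained for different $v$ are different, since $v$ is the last node of its set in $D$. Different quiet sets come from different quiet pairs. The function $k\mapsto\max(k-4,0)^3$ is convex, and so
$$q\ \ge\ \frac n{60}\Big(\frac Ln-4\Big)^3\ \ge\ \frac n{60}\Big(\frac m{16n}\Big)^3\ \ge\ 4\cdot10^{-6}\,\frac{m^3}{n^2}.$$
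Now use (2). □

**Corollary 1.** *Let $m\to\infty$ with $m\le\binom n2$. Then $R(n,m)=\Theta(m^2)$. Moreover, $R(n,m)\sim m^2/4$ iff $m/n^2\to0$.*

**Proof.** The second claim follows from Theorem 3 after division by $m^2$. For the first, put $m'=\lfloor m/192\rfloor\le n^2/384$. If $m'\ge384$, then
$$12(1+m'/n)^2\le24+24m'^2/n^2\le m'/8,$$
and so $R(n,m')\ge m'^2/8$. Any run can be prolonged until the graph is complete, which gives $R(n,m)\ge R(n,m')$. □

In particular, a run from the empty graph to the complete one can have $\Theta(n^4)$ reversals.

## 6. Chain graphs with flags

The long-range effect in Theorem 2 is produced by (R1), the rule which excludes flags. If flags are allowed, new arrows can only start near the inserted edge.

**Lemma 6.** *In a run, let $u\to v$ be an arrow of the LCG of $\mathcal G_t$ which is not an arrow of the LCG of $\mathcal G_{t-1}$. Then $u\in pa_{D'_t}(y_t)$.*

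**Proof.** Omit the index $t$ and suppose $u\notin pa_{D'}(y)$. Then $v\ne y$ and $u\to v$ is an arrow of $D$. By Lemma 2 it is protected in $D'$ but not in $D$.

Take a path which protects it in $D'$. This path must enter $y$. Otherwise the path and the immorality involved would both be present in $D$. Hence $u$ is a proper ancestor of $y$ in $D'$, and there is a directed path $y=w_0\to\dots\to w_k=v$ in $D$ which avoids $u$.

In $D'$ the node $u$ is adjacent to $w_k$ but not to $w_0$. Choose $i$ such that $u$ is adjacent to $w_{i+1}$ but not to $w_i$. By acyclicity $u\to w_{i+1}$ in $D'$. As $w_{i+1}\neq y$, the immorality $u\to w_{i+1}\leftarrow w_i$ is present in $D$. So the path $u\to w_{i+1}\to\dots\to w_k$ protects $u\to v$ in $D$, a contradiction. □

**Theorem 4.** *In a run of length $m$ and in-degree at most $d$, the sequence of LCGs has at most $2d^2m$ reversals. If, moreover, all degrees are at most $\Delta$, then it has at most $2d\Delta m$ changes.*

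**Proof.** Let $h(v)$ be the number of times $t$ with $v\in pa_{D'_t}(y_t)$. Then $\sum_v h(v)\le dm$.

Divide the list of arrows of an edge $[u,v]$ from Definition 2 into maximal groups of consecutive equal arrows. By Lemma 6, at most $h(v)$ groups consist of the arrow $v\to u$. Every reversal begins or ends such a group, so the edge has at most $2h(v)$ reversals. This holds for either end $v$ of the edge. As in the counting argument of Chiba and Nishizeki [2], charge each edge to its head in $D_m'$. Every node is charged at most $d$ times, which gives at most $2d\sum_v h(v)\le2d^2m$ reversals.

By Lemma 6, an insertion creates at most $d\Delta$ arrows. Every change creates an arrow or destroys one created earlier. This gives the second bound. □

**Corollary 2.** *For every $n\ge15$ there is a run over $n$ nodes, of in-degree at most two, such that every sequence of representatives without flags has at least $(n-15)^2$ changes, while the sequence of LCGs has at most $32n$ changes.*

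**Proof.** Use Theorem 2 with $d=2$ and $m=2(n-3)$, Lemma 1, and Theorem 4 with $\Delta=4$. □

## 7. Learning algorithms

It remains to show that these runs can be forced by data. A distribution is *faithful* to a class if its conditional independences are exactly those given by d-separation. A method of estimating the class from an independent sample is *consistent* if, for every faithful regular Gaussian distribution, the probability of a correct answer tends to one with the sample size.

Part (ii) below is essentially Proposition 2 of [6]. Part (i) uses the same perturbation idea.

**Proposition 1.** *Let $\mathcal G_0,\dots,\mathcal G_m$ be a run, let a consistent method be given, and let $\varepsilon>0$. There is a regular Gaussian distribution, faithful to $\mathcal G_m$, with the following properties.*

(i) *With probability tending to one as the sample size grows, greedy equivalence search with the BIC score, started from the empty graph, visits exactly $\mathcal G_0,\dots,\mathcal G_m$.*

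(ii) *There are sample sizes $s_0<\dots<s_m$ such that, at size $s_t$, the given method returns $\mathcal G_t$ with probability greater than $1-\varepsilon$.*

**Proof.** For a positive definite matrix $\Sigma$ and a class $\mathcal F$ with a member $D$ put
$$\kappa(\mathcal F,\Sigma)=\tfrac12\Big(\sum_{v}\log\operatorname{Var}_\Sigma\big(v\mid pa_D(v)\big)-\log\det\Sigma\Big).$$
This is the least Kullback–Leibler divergence from $\mathcal N(0,\Sigma)$ to the model of $\mathcal F$. It is non-negative, continuous in $\Sigma$, and zero exactly on that model.

Matrices $\Sigma_t$ faithful to $\mathcal G_t$ and sizes $s_t$ will be constructed by induction so that, for all $i\le t$:

(a) $\kappa(\mathcal G_i,\Sigma_t)<\kappa(\mathcal F,\Sigma_t)$ for every class $\mathcal F\ne\mathcal G_i$ with at most $i$ edges;

(b) under $\Sigma_t$, the method returns $\mathcal G_i$ at size $s_i$ with probability greater than $1-\varepsilon$.

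Let $\Sigma_0$ be the identity matrix and choose $s_0$ by consistency. For $t\ge1$, the matrix $\Sigma_{t-1}$ lies in the model of $\mathcal G_t$, in which the faithful matrices are dense ([11], Theorem 3.2). The conditions for $i<t$ are finitely many strict inequalities between continuous functions of the matrix. So they hold for a faithful $\Sigma_t$ close enough to $\Sigma_{t-1}$. Consistency then provides $s_t>s_{t-1}$ satisfying (b).

To get (a) for $i=t$, note that $\kappa(\mathcal G_t,\Sigma_t)=0$. Suppose $\kappa(\mathcal F,\Sigma_t)=0$, where $\mathcal F$ has at most $t$ edges. By faithfulness, every d-separation of $\mathcal F$ holds in $\mathcal G_t$. So $\mathcal F$ contains all $t$ edges of $\mathcal G_t$, and the underlying graphs coincide. A common neighbor of non-adjacent nodes $u,v$ forms an immorality with them iff it is missing from a given set which d-separates $u$ and $v$. Hence the immoralities coincide too, and $\mathcal F=\mathcal G_t$.

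The matrix $\Sigma_m$ satisfies (ii). For a sample of size $s$ with covariance matrix $\hat\Sigma$, the BIC score of a class $\mathcal F$ with $k$ edges is $-s\,\kappa(\mathcal F,\hat\Sigma)-\frac k2\log s$, up to a term not depending on $\mathcal F$. Since $\hat\Sigma\to\Sigma_m$ in probability, (a) shows that, with probability tending to one, the best insertion into each $\mathcal G_{i-1}$ leads to $\mathcal G_i$ and raises the score. By the consistency of BIC [4], $\mathcal G_m$ has the highest score of all classes with probability tending to one. So the search stops there. □

**Remark 2.** The method of [9] recomputes the essential graph after the $t$-th insertion in time $O(n+t)$. For $m\ge n$ this is $O(m^2)$ over a run. By Corollary 1, Lemma 1 and Proposition 1(i), this order is optimal in the worst case among all implementations of greedy equivalence search which store the type of every edge of a representative without flags.

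By Theorem 1 and Proposition 1(ii), every consistent method can be made to reverse its probable verdict on one edge $n(n-1)/4-O(1)$ times as the sample grows. The distributions are obtained by successive small perturbations, and no bound on the required sample sizes is claimed.

## 8. Conclusions

In [12] the essential graph and the LCG appear as two instances of one construction, which differ only in whether flags are admitted. The results above show that they behave very differently under insertions. For bounded degree, the LCG needs a bounded number of changes per insertion on average, while every representative without flags can need a number proportional to the size of the graph. No refinement of legal merging can remove this cost, because all graphs it produces are without flags.

The lower bounds concern explicitly stored graphs. They do not apply to implicit representations, such as the standard imsets discussed in [12]. Two questions left open are which of the two values in Theorem 1 is correct for even $n\ge6$, and the leading constant of $R(n,\binom n2)$.
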